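# Certified Orthogonal Bootstrap: Bootstrap Linearity Implies Asymptotic Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Bootstrap splits each bootstrap replication into a linear part, computed from the influence function, and an orthogonal part. Its theory assumes a smooth functional and concludes that the orthogonal part is small. We prove a converse for arbitrary functionals: a small orthogonal part forces the estimator to be nearly linear under the unknown data distribution. In mean square, the error of the Hájek projection is at most $e=2.718\ldots$ times the orthogonal part, and this constant is optimal. On a single data set, with no smoothness or moment assumptions, a number of replications independent of the sample size gives an observable bound on the linearization error. This yields a certificate for the Orthogonal Bootstrap confidence interval around a nonrandom center. With half-sampling, a consistent estimator whose orthogonal part and individual influences are negligible is asymptotically linear at the true parameter.

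## 1 Introduction

Normal confidence intervals usually rest on an expansion

$$\hat\phi=\theta+\frac1n\sum_{i=1}^n\psi(X_i)+\text{remainder},\tag{1}$$

where $\theta$ and $\psi$ are not random. The remainder cannot be observed. It is controlled through assumptions on the functional and the data distribution, which are rarely verifiable for a trained model.

Orthogonal Bootstrap (Liu et al., 2024) uses the counterpart of (1) for a resample. It subtracts the influence function's prediction from each refit and simulates only the residual, called the *orthogonal part*. Liu et al. show that this residual has order $1/n$ if the functional has a Lipschitz derivative in a kernel maximum mean discrepancy (MMD).

The orthogonal part is observed in every replication, so it is natural to reverse the argument. **If the observed orthogonal parts are small, must (1) hold?** It is not clear that they carry this information. They describe the functional only on reweightings of one data set, and their linear approximation may change arbitrarily from one data set to the next.

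We show that the answer is yes. A resample omits about 37% of the observations, so it is also a resample of many other data sets. If the linear approximations of two such data sets both predict their common resamples, the two approximations nearly agree. These local agreements can be assembled into a single pair $(\theta,\psi)$.

### 1.1 Related Work

The linear approximation was used as a bootstrap control variate by Davison et al. (1986). Comparing it with the refits is a familiar informal check (Davison & Hinkley, 1997). Existing guarantees derive the accuracy of linearization or of the bootstrap from smoothness, stability or empirical process conditions (Giordano et al., 2019; Austern & Syrgkanis, 2020; Liu et al., 2024; Tang & Westling, 2024). Converse theorems for the bootstrap are known for empirical processes (Giné & Zinn, 1990) and linear statistics (Mammen, 1992), where linearity is present from the start. Efron & Stein (1981) bound the variance of a general statistic, and van Zwet (1984) controls its nonlinear part through population quantities. Our first theorem uses the same orthogonal decomposition as these two papers.

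Bootstrap diagnostics were developed by Beran (1997), Kleiner et al. (2013) and Cavaliere et al. (2025). The last of these tests whether the bootstrap distribution is normal and detects several kinds of irregularity. Passing such a test is not sufficient in general, because a bootstrap distribution can be normal with the wrong variance (Cattaneo et al., 2014). To our knowledge, no earlier diagnostic has been proved to imply (1) for every functional and distribution. Kim & Barber (2023) show that the population stability of a black box is hard to certify from limited data. Our certificate avoids that obstacle because it concerns the realized data set.

Our second proof draws on agreement testing (Dinur & Steurer, 2014; Dinur et al., 2019). From Dinur et al. we take the device of conditioning on shared coordinates and then examining one further coordinate. Their theorems concern exact agreement over a finite alphabet on most inputs. We need approximate agreement in Euclidean norm, at a data-dependent scale, starting from a set of small probability. For this we also use an entropy argument familiar from parallel repetition (Raz, 1998) and reverse hypercontractivity (Mossel et al., 2013).

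### 1.2 Contribution

- We bound the Hájek remainder of any square-integrable plug-in estimator by its orthogonal part, with the best constant for every $n$ (Theorem 2.1).
- We give an observable, assumption-free bound on the remainder in (1) and on the error of the supplied influence function (Theorem 3.1). It yields a Berry–Esseen bound for the Orthogonal Bootstrap interval that is optimal up to logarithms (Corollary 3.2).
- We show that with half-sampling, mere consistency identifies the center of the expansion with the true parameter (Theorem 3.4).

### 1.3 Organization of the Paper

Section 2 gives the mean-square inequality and Section 3 gives the certificate. Section 4 contains examples showing what cannot be improved. Complete proofs are in the appendix.

### 1.4 Notation

The data $X=(X_1,\dots,X_n)$, $n\ge2$, are i.i.d. from a distribution $F$ on a standard Borel space, with empirical distribution $\hat F$. Let $\phi$ be any measurable real functional and put $\hat\phi=\phi(\hat F)$.

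The *influence function* $\mathcal I(\cdot\,;\hat F)$ may be any measurable function with $\sum_i\mathcal I(X_i;\hat F)=0$. It need not be a derivative of $\phi$, so numerical approximations are allowed. We write

$$a_i=\mathcal I(X_i;\hat F)/n,\qquad \hat\sigma=\|a\|,$$

so that $\hat\sigma^2$ is the Infinitesimal Jackknife variance. Here $\|\cdot\|$ is the Euclidean norm. We write $v_A$ for the restriction of a vector to $A\subseteq[n]$, and $\psi(X)$ for $(\psi(X_1),\dots,\psi(X_n))$.

The resampling weights $W$ are independent of $X$. For *Efron's bootstrap* they are multinomial with $n$ trials and equal probabilities. For *half-sampling*, $n$ is even and $W$ is twice the indicator of a uniformly random half of $[n]$. The symbols $\mathbb E_*$ and $\mathrm{Var}_*$ are conditional on $X$, and $N$ is a standard normal variable. The letters $C,c$ denote positive absolute constants that may change between occurrences.

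## 2 Linearization via Orthogonal Bootstrap

One replication computes the refit and its orthogonal part,

$$\phi^*=\phi\Big(\frac1n\sum_iW_i\delta_{X_i}\Big),\qquad \epsilon=\phi^*-\hat\phi-W\cdot a.\tag{2}$$

The best mean-square expansion of the form (1) is the Hájek projection. It has $\theta=\mathbb E\hat\phi$ and

$$\psi_H(x)=n\big(\mathbb E[\hat\phi\mid X_1=x]-\mathbb E\hat\phi\big).$$

Let $\bar\psi_H$ be the sample mean of $\psi_H(X_1),\dots,\psi_H(X_n)$.

### 2.1 Provable Control of the Hájek Remainder

**Theorem 2.1.** *Use Efron's bootstrap, and suppose $\mathbb E\hat\phi^2$ and $\mathbb E\hat\sigma^2$ are finite. Put $e_n=(1+\frac1{n-1})^{n-1}<e$. Then*

$$\mathbb E\Big(\hat\phi-\mathbb E\hat\phi-\frac1n\sum_i\psi_H(X_i)\Big)^2\le e_n\,\mathbb E\epsilon^2,\tag{3}$$

$$\mathbb E\sum_i\Big(a_i-\frac{\psi_H(X_i)-\bar\psi_H}{n}\Big)^2\le 8\,\mathbb E\epsilon^2.\tag{4}$$

*For every $n$, the constant in (3) is attained.*

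The inequalities are proved in Appendix B.1, and Section 4.1 gives the equality case.

**Informal idea.** A refit does not depend on the omitted observations. Every Hoeffding component of $\hat\phi+W\cdot a$ that involves an omitted observation therefore appears in $-\epsilon$. A component involving $X_i$ alone can avoid this by being proportional to $W_i$. A component involving $X_i$ and $X_j$ would have to vanish whenever $W_iW_j=0$, which a nonzero linear function of $W$ cannot do.

**Remark 2.2.** We have $\mathbb E\epsilon^2=\mathbb E\,\mathrm{Var}_*\epsilon+\mathbb E(\mathbb E_*\epsilon)^2$. Here $\mathrm{Var}_*\epsilon$ is the one-replication simulation error of the debiased estimator of Liu et al., and $\mathbb E_*\epsilon$ is the ideal bootstrap bias estimate. By (3), a single replication gives a statistic, $e\epsilon^2$, whose expectation bounds the mean squared Hájek remainder.

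## 3 Certified Confidence Intervals via Orthogonal Bootstrap

Theorem 2.1 averages over data sets and requires moments. We now bound the remainder on the data set at hand. Let $\epsilon^1,\dots,\epsilon^B$ come from independent weights $W^1,\dots,W^B$, and define the observable quantity

$$R=\max_{b\le B}|\epsilon^b|+\max_{i\le n}|a_i|.$$

The variance estimate of Liu et al. is

$$S^2=\hat\sigma^2+\widehat{\mathrm{Var}}(\epsilon^b)+2\,\widehat{\mathrm{Cov}}(\epsilon^b,W^b\cdot a),\tag{5}$$

where the sample moments over $b$ have divisor $B$. We set $S=\hat\sigma$ if the right side is not positive.

> **Algorithm 1: Certified Orthogonal Bootstrap**
>
> **Input:** data, $\phi$, $\mathcal I$, number of replications $B$, level $\alpha$, tolerance $\eta$.
>
> 1. Compute $\hat\phi$, $a$ and $\hat\sigma$.
> 2. For $b=1,\dots,B$, draw $W^b$, refit, and compute $\epsilon^b$ by (2).
> 3. Compute $R$ and $S$.
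>
> **Output:** the interval $\hat\phi\pm z_{1-\alpha/2}S$, marked *certified* if $R<\eta\hat\sigma$.

The certificate uses the same refits as the interval.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$ and*

$$n\ge C\log(1/\delta),\qquad B\ge C\delta^{-81},\qquad K=C\log^2(1/\delta).$$

*Use Efron's bootstrap or half-sampling. For every $F$, $\phi$ and $\mathcal I$, there are a nonrandom number $\theta$ and a nonrandom bounded function $\psi$ with $\mathbb E\psi(X_1)=0$ such that, with probability at least $1-\delta$,*

$$\Big|\hat\phi-\theta-\frac1n\sum_i\psi(X_i)\Big|+\Big\|a-\frac{\psi(X)}n\Big\|+|\hat\sigma-\sigma|+\frac{\|\psi\|_\infty}n\le KR.\tag{6}$$

*Here $\sigma^2=\mathbb E\psi(X_1)^2/n$. The pair $(\theta,\psi)$ may depend on $n$ and $\delta$, but not on $B$.*

The proof is in Appendices B.2 and B.3.

**Informal idea.** Two data sets that share 64% of their observations have many resamples in common. Their influence values must therefore nearly agree on the shared observations. We use the data sets with the smallest orthogonal parts to construct one function $\psi$. Reverse hypercontractivity shows that almost every data set overlaps with enough of these to inherit $\psi$, at its own error scale. It also forces the intercepts to agree.

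**Corollary 3.2.** *In Theorem 3.1, use Efron's bootstrap. For every $\eta>0$ and every interval $J$,*

$$\mathbb P\Big(R<\eta\hat\sigma,\ \frac{\hat\phi-\theta}{S}\in J\Big)\le\mathbb P(N\in J)+C\big(\delta+\eta\log^2(1/\delta)\big).$$

*In particular, with $\delta=\eta\le1/2$, Algorithm 1 certifies an interval that misses $\theta$ with probability at most $\alpha+C\eta\log^2(1/\eta)$.*

**Remark 3.3.** The guarantee concerns the joint event of certifying and missing. If certification has probability near one, then $(\hat\phi-\theta)/S$ is nearly standard normal, so $\theta$ is an approximate median of $\hat\phi$. Under the MMD smoothness assumption of Liu et al. with a bounded kernel, $R=O_p(1/n)$ for fixed $B$. The observable bound (6) then has the usual order of a second-order remainder.

Efron's bootstrap cannot in general tell whether $\theta$ is close to $\phi(F)$, as Section 4.3 shows. Half-sampling compares two sample sizes, and this closes the gap.

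**Theorem 3.4.** *Fix $F$ and $\phi$, and let $n\to\infty$ (through all even integers for half-sampling). Suppose that $\epsilon$ and $\max_i|a_i|$ are $o_p(n^{-1/2})$.*

1. *There are nonrandom $\theta_n$ and mean-zero functions $\psi_n$ with*
$$\hat\phi=\theta_n+\frac1n\sum_i\psi_n(X_i)+o_p(n^{-1/2}),\qquad \frac1n\sum_i\big(\mathcal I(X_i;\hat F)-\psi_n(X_i)\big)^2=o_p(1).$$
*If also $1/(\sqrt n\hat\sigma)=O_p(1)$, then $(\hat\phi-\theta_n)/\hat\sigma$ converges in law to $N$.*
2. *If half-sampling is used and $\hat\phi\to\phi(F)$ in probability, one can take $\theta_n=\phi(F)$.*

Part 2 assumes no rate of consistency.

## 4 Examples

### 4.1 The Constant $e$ and the Role of Omitted Observations

Let $F$ be atomless, and let $g$ be bounded with mean zero and variance one. For finitely supported $G$, define

$$\phi(G)=\sum_{x\ne y\,\in\,\mathrm{supp}\,G}G(\{x\})\,g(x)g(y).$$

This is linear in the weights as long as the support is fixed, so it has an ordinary influence function at the observations. Write $g_i=g(X_i)$ and $\Lambda_{ij}=\frac12(W_i+W_j)\mathbf 1\{W_iW_j=0\}$. Then

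$$\hat\phi=\frac2n\sum_{i<j}g_ig_j,\qquad \epsilon=-\frac2n\sum_{i<j}\Lambda_{ij}g_ig_j.$$

The Hájek projection is zero, the products $g_ig_j$ are orthonormal, and $\mathbb E\Lambda_{ij}^2=1/e_n$ by Appendix B.1. Hence equality holds in (3).

With strictly positive weights, as in the Bayesian bootstrap, the same functional has $\epsilon=0$ and $\max_i|a_i|=o_p(1)$. Yet $\hat\phi$ converges in law to $N^2-1$. Theorems 2.1 and 3.1 therefore both fail for such weights.

### 4.2 Dependence on $B$ and $\eta$

Let $F$ be standard normal, let $\phi$ be the sign of the mean, and take $\mathcal I=0$. As $n\to\infty$, the probability that $\hat\phi$ and all $B$ refits equal $1$ tends to

$$\int_{1/2}^1u^B\,du>\frac1{2(B+1)}.$$

The same holds for $-1$. On both events $R=0$, so (6) would require both $\theta=1$ and $\theta=-1$ if $\delta\le1/(2(B+1))$. Polynomial growth of $B$ in $1/\delta$ is therefore necessary.

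For the mean of an even number of random signs, the event $\hat\phi=0$ has probability of order $n^{-1/2}$. On it, $R/\hat\sigma=n^{-1/2}$ and $(\hat\phi-\theta)/S$ is constant. Taking $J$ to be a single point, $\eta=2n^{-1/2}$ and $\delta=1/n$ shows that the power of $\eta$ in Corollary 3.2 cannot be improved.

### 4.3 A Bias That Efron's Bootstrap Cannot See

Let $F$ be standard normal and $\phi(G)=\int x\,dG+M(G)^{-1/3}$. Here $M(G)$ is the reciprocal of the smallest atom mass, rounded to the nearest integer, and $M(F)=\infty$. The estimator is consistent, with bias $n^{-1/3}$ and the influence function of the mean.

Under Efron's bootstrap, some observation has weight one with probability tending to one, and then $\epsilon=0$. Half-sampling gives $\epsilon=(2^{1/3}-1)n^{-1/3}$ and exposes the bias.

## 5 Conclusion and Discussion

The residual that determines the simulation error of Orthogonal Bootstrap also bounds the error of linearizing the estimator under the data distribution. No smoothness of the functional and no correctness of the supplied influence function are needed.

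The constant in Theorem 2.1 is exact. The constants in Theorem 3.1 are universal but far too large for numerical use, and we have not determined the best exponent of $1/\delta$ in $B$. We treat one input distribution and a deterministic functional. Randomized training and dependent data are left open.

## Organization of the Appendix

Appendix A collects general probabilistic tools. Appendix B proves the results in the order in which they were stated.

## A Preliminaries

### A.1 The Hoeffding Decomposition

Every square-integrable $f(X)$ is an orthogonal sum $\sum_{J\subseteq[n]}f^J$, where $f^J$ depends only on $X_J$ and integrates to zero in each of those variables (Efron & Stein, 1981). The map $f\mapsto f^J$ is linear. If $f$ does not depend on $X_i$ for some $i\in J$, then $f^J=0$. We decompose vector-valued functions coordinatewise.

### A.2 Concentration

**Lemma A.1.** *Let $0<\beta\le1/3$ and $\ell=\log(1/\beta)$. Each of the following holds with probability at least $1-\beta$.*

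1. *If $Z$ has independent coordinates with $|Z_i|\le b$, then $\big|\|Z\|-(\mathbb E\|Z\|^2)^{1/2}\big|\le Cb\sqrt\ell$.*
2. *For fixed $v\in\mathbb R^n$ and either resampling scheme, $|(W-\mathbf 1)\cdot v|\le C\ell\|v\|$.*

*Proof.* Put $\mu=\mathbb E\|Z\|^2$. Bernstein's inequality gives $|\|Z\|^2-\mu|\le C(b\sqrt{\ell\mu}+b^2\ell)$. If $\mu\ge b^2\ell$, divide by $\sqrt\mu$. Otherwise both $\|Z\|$ and $\sqrt\mu$ are at most $Cb\sqrt\ell$.

For Efron's bootstrap, $(W-\mathbf 1)\cdot v$ is a sum of $n$ independent draws from the numbers $v_i-\bar v$. Each is bounded by $\|v\|$, and the total variance is at most $\|v\|^2$, so Bernstein's inequality applies. For half-sampling it is twice a sum of $n/2$ draws without replacement. The moment generating function is then at most that for draws with replacement (Hoeffding, 1963, Theorem 4). ∎

### A.3 Overlapping Samples

Put $\rho=0.64$. Let $A$ contain each index independently with probability $\rho$, independently of $X$. Let $X'$ equal $X$ on $A$ and consist of fresh draws from $F$ elsewhere. For a set $E$ of data sets, write $P(E)=\mathbb P(X\in E)$.

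The next lemma is a case of reverse hypercontractivity (Mossel et al., 2013). We include a short proof.

**Lemma A.2.** $\mathbb P(X\in E,\ X'\in E')\ge(P(E)P(E'))^9$.

*Proof.* We show that $\mathbb E[f(X)^9g(X')^9]\ge(\mathbb Ef\,\mathbb Eg)^9$ for bounded $f,g\ge0$. The pairs $(X_i,X_i')$ are independent, so integrating one pair at a time reduces the claim to $n=1$.

Normalize $\mathbb Ef=\mathbb Eg=1$, and put $Y=f(X)g(X')$ and $v=\mathrm{Var}f+\mathrm{Var}g$. Then

$$\mathbb EY-1=\rho\,\mathrm{Cov}(f,g)\ge-\rho v/2,\qquad \mathbb E(Y-1)^2\ge(1-\rho)v.$$

The AM–GM inequality gives $y^9\ge8y^2-7y=1+9(y-1)+8(y-1)^2$ for $y\ge0$. Hence

$$\mathbb EY^9\ge1+\big(8(1-\rho)-9\rho/2\big)v=1.\qquad∎$$

**Lemma A.3.**

1. *Let $f$ be real-valued and let $s$ take values in $[0,\infty]$. If $\mathbb P(|f(X)-f(X')|>s(X)+s(X'))\le\gamma$, then some $t\in\mathbb R$ satisfies*
$$\mathbb P(|f(X)-t|>s(X))\le2\gamma^{1/18}.$$
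2. *Let $f$ take values in a separable Hilbert space, and let $s\ge0$ be a number. If $\mathbb P(X,X'\in H,\ \|f(X)-f(X')\|>s)\le\gamma$ with $0<\gamma<1$, then some $x_0$ satisfies*
$$\mathbb P\big(X\in H,\ \|f(X)-f(x_0)\|>s\sqrt{2\log(1/\gamma)}\big)\le4\gamma^{1/36}.$$

*Proof.* (1) Put $\kappa=\gamma^{1/18}$. For every $y$, Lemma A.2 shows that at least one of $P(f-s>y)$ and $P(f+s\le y)$ is at most $\kappa$. Let $t=\inf\{y:P(f-s>y)\le\kappa\}$. If $t$ is finite, then $P(f-s>t)\le\kappa$ and $P(f+s<t)\le\kappa$, as required. Otherwise $P(s<\infty)\le\kappa$, and any real number works.

(2) Put $s'=s\sqrt{2\log(1/\gamma)}$. Let $g$ be an independent isonormal Gaussian process, so that $g$ is linear and $g(v)\sim N(0,\|v\|^2)$. The conditional probability

$$\gamma_g=\mathbb P\big(X,X'\in H,\ |g(f(X))-g(f(X'))|>s'\mid g\big)$$

has mean at most $2\gamma$. Apply part 1 to $g\circ f$, with radius $s'/2$ on $H$ and $\infty$ elsewhere. For an independent copy $Y$ of $X$, Jensen's inequality gives

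$$\mathbb P\big(X,Y\in H,\ |g(f(X)-f(Y))|>s'\big)\le4(2\gamma)^{1/18}.$$

Since $\mathbb P(|N|\ge1)>0.31$, it follows that

$$\mathbb P\big(X,Y\in H,\ \|f(X)-f(Y)\|>s'\big)\le16\gamma^{1/18}.$$

The claim is trivial if $P(H)\le4\gamma^{1/36}$. Otherwise it follows by fixing a suitable value $Y=x_0\in H$. ∎

## B Proof of Main Results

### B.1 The Mean-Square Inequality

*Proof of Theorem 2.1.* We may assume $\mathbb E\epsilon^2<\infty$. Put $u=a+(\hat\phi/n)\mathbf 1$, so that $\epsilon=\phi^*-W\cdot u$ and $\mathbf 1\cdot u=\hat\phi$. For $v\in\mathbb R^n$, define

$$Q_J(v)=\mathbb E\big[(W\cdot v)^2\,\mathbf 1\{W_i=0\text{ for some }i\in J\}\big].$$

Fix $W$. If $W_i=0$ for some $i\in J$, then $(\phi^*)^J=0$, so $\epsilon^J=-W\cdot u^J$. Orthogonality gives

$$\mathbb E\epsilon^2\ge\sum_{J\ne\emptyset}\mathbb E\,Q_J(u^J).\tag{7}$$

Let $q=\mathbb P(W_i=0)=(1-1/n)^n\ge1/4$. For distinct $i,j\in J$, put $\Lambda=\frac12(W_i+W_j)\mathbf 1\{W_iW_j=0\}$. Given $W_i=0$, the variable $W_j$ is $\mathrm{Bin}(n,1/(n-1))$, with mean $n/(n-1)$ and second moment $2n/(n-1)$. Therefore

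$$\mathbb E\Lambda=\mathbb E\Lambda^2=\frac{qn}{n-1}=\frac1{e_n}.$$

By symmetry, $\mathbb E[\Lambda W_i]=\mathbb E[\Lambda W_j]=\mathbb E\Lambda^2$. Symmetry among the other coordinates and $\sum_kW_k=n$ then give $\mathbb E[\Lambda W]=\mathbf 1/e_n$. Applying Cauchy–Schwarz to $\mathbb E[\Lambda\,W\cdot v]$ yields

$$(\mathbf 1\cdot v)^2\le e_nQ_J(v)\qquad(|J|\ge2).$$

Take $v=u^J$, sum over $|J|\ge2$, and use (7). This proves (3).

For (4), let $m$ be the mean of $(v_k)_{k\ne i}$ and let $\mathbf e_i$ be the $i$th unit vector. Then

$$\mathbb E[(W\cdot v)^2\mid W_i=0]=\frac n{n-1}\sum_{k\ne i}(v_k-m)^2+n^2m^2\ge\sum_{k\ne i}v_k^2+\Big(\sum_{k\ne i}v_k\Big)^2.$$

The right side equals $\|v-(\mathbf 1\cdot v)\mathbf e_i\|^2$, which is thus at most $4Q_{\{i\}}(v)$. Using two indices of $J$ gives $\|v\|^2\le8Q_J(v)$ for $|J|\ge2$. Since $\mathbf 1\cdot u^{\{i\}}=\psi_H(X_i)/n$, (7) implies

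$$\mathbb E\|u-\mathbb Eu-\psi_H(X)/n\|^2\le8\,\mathbb E\epsilon^2.$$

By exchangeability, $\mathbb Eu$ is a multiple of $\mathbf 1$. Projecting orthogonally to $\mathbf 1$ gives (4). ∎

### B.2 Agreement of Influence Functions on Overlapping Samples

In this subsection and the next, $\beta\le\beta_0$ for a sufficiently small absolute constant $\beta_0$, and

$$\ell=\log(1/\beta),\qquad\tau=\beta^{1/80},\qquad n\ge C\ell,\qquad B\ge\ell/\beta.$$

We write $a(x)$, $\hat\phi(x)$ and $\epsilon(W,x)$ to show dependence on a data set $x$. Define the symmetric function

$$r(x)=\max_i|a_i(x)|+\min\{t\ge0:\mathbb P(|\epsilon(W,x)|>t)\le\beta\}.$$

Each $|\epsilon^b|$ reaches the quantile in this definition with conditional probability at least $\beta$. Hence

$$\mathbb P(R<r(X))\le(1-\beta)^B\le\beta.\tag{8}$$

**Coupling.** We couple $W$ with the set $A$ of Appendix A.3. Draw $M\sim\mathrm{Bin}(n,\rho)$ and an independent weight vector, sorted in decreasing order. Apply one uniform random permutation to both $\{1,\dots,M\}$ and the sorted vector. The resulting $A$ and $W$ have the correct marginal laws and are independent of the data. Given $A$, the law of $W$ is invariant under permutations that preserve $A$.

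Call $A$ *regular* if $0.638n\le|A|\le0.642n$. This has probability at least $1-\beta$. Since $1-1/e<0.633$, the bounded differences inequality gives

$$0.45n\le|\mathrm{supp}\,W|\le0.636n$$

with probability at least $1-\beta$. For half-sampling this always holds. The event is independent of $A$, and for regular $A$ it implies $\mathrm{supp}\,W\subseteq A$.

**Lemma B.1.** *There is an absolute $c_1>0$ such that, for regular $A$, all $d\in\mathbb R^A$ with mean $\bar d$, and all $t\in\mathbb R$,*

$$\mathbb P\big(|W_A\cdot d-t|\ge c_1\|d-\bar d\mathbf 1\|\ \big|\ A\big)\ge c_1.$$

*Proof.* Pair the smallest entry of $d$ with the largest, the second smallest with the second largest, and so on. Every pair straddles a median, so

$$\Delta:=\sum_{\text{pairs}}(d_i-d_j)^2\ge\|d-\bar d\mathbf 1\|^2.$$

By the bounds on $|A|$ and $|\mathrm{supp}\,W|$, exactly one member of a given pair has zero weight with probability at least $c$. The sum of $(d_i-d_j)^2$ over such pairs is at most $\Delta$ and has mean at least $c\Delta$. Nonzero weights are at least one. Thus, with probability at least $c/2$,

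$$\Gamma:=\sum_{\text{pairs}}(W_i-W_j)^2(d_i-d_j)^2\ge c\Delta/2.$$

Now swap the weights within each pair independently with probability $1/2$. This preserves their law. Given the original weights, $W_A\cdot d-t$ becomes a constant plus $\frac12\sum\pm(W_i-W_j)(d_i-d_j)$, with independent signs. By the Paley–Zygmund inequality and symmetry, the random term is at least $\sqrt\Gamma/4$ with probability at least $3/32$, and likewise at most $-\sqrt\Gamma/4$. Choose the alternative whose sign matches the constant. ∎

Call $(x,A)$ *tame* if $A$ is regular and

$$\mathbb P(|\epsilon(W,x)|>r(x)\mid A)\le c_1/3,\qquad\Big|\sum_{i\in A}a_i(x)\Big|\le r(x)\sqrt{n\ell}.$$

Markov's inequality controls the first condition. Hoeffding's inequality controls the second, because $\sum_ia_i=0$ and $|a_i|\le r$. Therefore $(X,A)$ and $(X',A)$ are both tame with probability at least $1-C\beta$.

**Lemma B.2.** *If $(x,A)$ and $(x',A)$ are tame and $x_A=x'_A$, then*

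$$\|(a(x)-a(x'))_A\|\le C\sqrt\ell\,\big(r(x)+r(x')\big).$$

*Proof.* Put $d=(a(x)-a(x'))_A$. Given $A$, consider the event that $\mathrm{supp}\,W\subseteq A$, $|\epsilon(W,x)|\le r(x)$ and $|\epsilon(W,x')|\le r(x')$. It has probability at least $1-2c_1/3-\beta>1-c_1$. On it the two refits coincide, so

$$|\hat\phi(x)-\hat\phi(x')+W_A\cdot d|\le r(x)+r(x').$$

Lemma B.1 gives $c_1\|d-\bar d\mathbf 1\|\le r(x)+r(x')$. The last condition of tameness gives $\|\bar d\mathbf 1\|\le\sqrt{2\ell}\,(r(x)+r(x'))$. ∎

### B.3 From Agreement to a Linear Expansion

*Proof of Theorem 3.1.* Let $r_0=\inf\{t:\mathbb P(r(X)\le t)\ge\tau\}$ and $G=\{x:r(x)\le r_0\}$. Then $P(G)\ge\tau$ and $\mathbb P(r(X)<r_0)\le\tau$.

**Step 1: a function that fits the influence values after conditioning.** Let $\chi(x,A)$ indicate that $x\in G$ and $(x,A)$ is tame. Write $\chi=\chi(X,A)$. For $i\notin A$, define

$$p=\mathbb E[\chi\mid A,X_A],\qquad\pi(y)=\mathbb E[\chi\mid A,X_A,X_i=y],$$

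$$\Psi(y)=\frac{\mathbb E[\chi\,a_i(X)\mid A,X_A,X_i=y]}{\pi(y)},$$

with $0/0=0$. By symmetry, $\pi$ and $\Psi$ do not depend on $i$. They are determined by $(A,X_A)$, and $|\Psi|\le r_0$.

Put $m=\mathbb Ep^2=\mathbb E[\chi(X,A)\chi(X',A)]$. For small $\beta_0$,

$$m\ge(\tau-C\beta)^2\ge\tau^2/4,\qquad\mathbb P(X,X'\in G)\le m+C\beta\le2m.$$

Let $d=a(X)-a(X')$ and $\xi_i=a_i(X)-\Psi(X_i)$. We claim that

$$2\,\mathbb E\Big[\chi\sum_{i\notin A}\pi(X_i)\xi_i^2\Big]=\frac{1-\rho}\rho\,\mathbb E\sum_{i\in A}\chi(X,A\setminus i)\,\chi(X',A\setminus i)\,d_i^2.\tag{9}$$

To see this, fix $A$ and $i\notin A$. Let $Y$ share the coordinates in $A\cup\{i\}$ with $X$ and be independent elsewhere. Conditionally on the shared coordinates, expanding the square gives

$$\mathbb E\big[\chi(X,A)\chi(Y,A)(a_i(X)-a_i(Y))^2\big]=2\pi(X_i)\,\mathbb E[\chi\xi_i^2].$$

Sum over $(A,i)$ and rename $A\cup\{i\}$ as $A$. Removing one index multiplies the probability of a set by $(1-\rho)/\rho$. This proves (9).

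If any term on the right of (9) is nonzero, then $X,X'\in G$ and $|d_i|\le2r_0$. Lemma B.2 also gives $\|d_{A\setminus i}\|\le C\sqrt\ell\,r_0$. The *whole* sum is then at most $\|d_A\|^2\le C\ell r_0^2$. Hence both sides of (9) are at most $C\ell r_0^2m$.

Next we bound the number of indices where $\pi$ is small. Fix $(A,X_A)$ with $p>0$. The law of $X_{A^c}$ given $\chi=1$ has relative entropy $\log(1/p)$ with respect to the product law, and each of its marginals has density $\pi/p$. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. The function $u\log u-u+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. Therefore $|A^c|\,F(\pi<p/2)\le7\log(1/p)$, and

$$\mathbb E\big[\chi\cdot\#\{i\notin A:\pi(X_i)<p/2\}\mid A,X_A\big]=|A^c|\int_{\pi<p/2}\pi\,dF\le4p\log(1/p).$$

Put $D=\sum_{i\notin A}\xi_i^2$, and split this sum according to whether $\pi(X_i)\ge p/2$. We have $|\xi_i|\le2r_0$ when $\chi=1$. Also $p^2\log(1/p)\le\ell p^2+\beta$ and $\beta\le m$. Thus

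$$\mathbb E[\chi pD]\le C\ell r_0^2m+Cr_0^2\,\mathbb E[p^2\log(1/p)]\le C\ell r_0^2m.$$

Apply Markov's inequality under the probability measure with density $\chi p/m$. Since $p\le1$, we obtain $\mathbb P(\chi=1,\ D\le C\ell r_0^2)\ge m/2\ge\tau^2/8$.

Fix a value $A_0$ of $A$ for which this event has conditional probability at least $\tau^2/8$. It is regular, so $V=A_0^c$ has at least $0.358n$ elements. Write $\Psi_x$ for the function determined by $(A_0,x_{A_0})$. We have found a set $H\subseteq G$ with

$$P(H)\ge\tau^2/8,\qquad\|(a(x)-\Psi_x(x))_V\|\le C\sqrt\ell\,r_0\quad\text{for }x\in H.\tag{10}$$

**Step 2: removing the dependence on the data.** Keep $A_0$ fixed, let $(X,A,X')$ be random as before, and put $U=A\cap V$. With probability at least $1-\beta$, $|U|\ge n/5$. Write $\|\cdot\|_F$ for the norm of $L^2(F)$.

Given $A$, $X_{A_0}$ and $X'_{A_0}$, the functions $\Psi_X$ and $\Psi_{X'}$ are fixed, and $X_U=X'_U$ is an i.i.d. sample from $F$. Lemma A.1 gives, with probability at least $1-\beta$,

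$$\sqrt{|U|}\,\|\Psi_X-\Psi_{X'}\|_F\le\|(\Psi_X(X)-\Psi_{X'}(X'))_U\|+C\sqrt\ell\,r_0.$$

If $X,X'\in H$ and both $(X,A)$ and $(X',A)$ are tame, then (10) and Lemma B.2 bound the right side by $C\sqrt\ell\,r_0$. Consequently

$$\mathbb P\big(X,X'\in H,\ \sqrt n\,\|\Psi_X-\Psi_{X'}\|_F>C\sqrt\ell\,r_0\big)\le C\beta.$$

Lemma A.3(2) provides a nonrandom function $h=\Psi_{x_0}$, with $|h|\le r_0$, such that

$$\mathbb P\big(X\in H,\ \sqrt n\,\|\Psi_X-h\|_F>C\ell r_0\big)\le C\beta^{1/36}.$$

Applying Lemma A.1 given $X_{A_0}$ shows that, with probability at least $1-\beta$,

$$\|(\Psi_X(X)-h(X))_V\|\le\sqrt n\,\|\Psi_X-h\|_F+C\sqrt\ell\,r_0.$$

Put $v(x)=a(x)-h(x)$. Combining the last two displays with (10), and recalling that $\tau^2=\beta^{1/40}$, we find that

$$H_1=\{x\in G:\|v(x)_V\|\le C\ell r_0\}$$

satisfies $P(H_1)\ge\tau^2/8-C\beta^{1/36}\ge\tau^2/16$.

**Step 3: extension to almost all data sets.** Suppose $r(X)\ge r_0$, so that $|v_i(X)|\le2r(X)$ for all $i$. Apply Lemma A.1 to the randomness of $A$, given $X$. Except with probability $\beta$,

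$$\sqrt\rho\,\|v(X)_V\|\le\|v(X)_U\|+C\sqrt\ell\,r(X).$$

If $X'\in H_1$ and both pairs are tame, Lemma B.2 gives

$$\|v(X)_U\|\le\|v(X')_U\|+\|d_U\|\le C\ell\,r(X).$$

So for a large enough absolute constant $C'$, the set

$$E=\{x:r(x)\ge r_0,\ \|v(x)_V\|>C'\ell\,r(x)\}$$

satisfies $\mathbb P(X\in E,\ X'\in H_1)\le C\beta$. Lemma A.2 yields $P(E)\le16(C\beta)^{1/9}\tau^{-2}\le\tau$.

Since $h$ is nonrandom, exchangeability gives the same bound with $V$ replaced by any index set of the same size. Three such sets cover $[n]$. With probability at least $1-4\tau$, therefore,

$$r(X)\ge r_0\qquad\text{and}\qquad\|v(X)\|\le C\ell\,r(X).\tag{11}$$

**Step 4: the intercept.** Put $f(x)=\hat\phi(x)-\sum_ih(x_i)$. Since $\mathbf 1\cdot a=0$,

$$\phi^*(W,x)-W\cdot h(x)=f(x)+\epsilon(W,x)+(W-\mathbf 1)\cdot v(x).$$

The left side is the same for $X$ and $X'$ whenever $\mathrm{supp}\,W\subseteq A$. Let $s(x)=r(x)+C\ell\|v(x)\|$. Each of $X$ and $X'$ is independent of $W$. The definition of $r$ and Lemma A.1(2) therefore give

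$$\mathbb P\big(|f(X)-f(X')|>s(X)+s(X')\big)\le C\beta.$$

By Lemma A.3(1), there is a number $t$ with $|f(X)-t|\le s(X)$ except with probability $C\beta^{1/18}$.

Set $\mu=\int h\,dF$, $\psi=n(h-\mu)$ and $\theta=t+n\mu$. We bound the four terms of (6) on the event (11), outside further events of total probability $C\beta^{1/18}$.

- The first term is $|f(X)-t|\le C\ell^2r(X)$.
- The component of $a-\psi(X)/n$ orthogonal to $\mathbf 1$ has norm at most $\|v(X)\|$. Its other component has norm $n^{-1/2}|\sum_i(h(X_i)-\mu)|\le C\sqrt\ell\,r_0$, by Hoeffding's inequality.
- Lemma A.1 gives $\big|\|\psi(X)/n\|-\sigma\big|\le C\sqrt\ell\,r_0$. With the previous item, this gives $|\hat\sigma-\sigma|\le C\ell\,r(X)$.
- The last term is at most $2r_0$.

By (8), their sum is at most $C\ell^2R$ with probability at least $1-5\tau$. Finally take $\beta=\min\{\beta_0,(\delta/5)^{80}\}$. Then $5\tau\le\delta$, $\ell\le C\log(1/\delta)$ and $\ell/\beta\le C\delta^{-81}$. ∎

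### B.4 Coverage of the Certified Interval

*Proof of Corollary 3.2.* We may assume that $K\ge1$ and that $K\eta$ is below a small absolute constant, since otherwise the bound is trivial.

For multinomial weights, $\mathbb E_*(W\cdot a)^2=\hat\sigma^2$ and $\mathbb E_*(W\cdot a)^4\le4\hat\sigma^4$. By Chebyshev's inequality, $B^{-1}\sum_b(W^b\cdot a)^2\le3\hat\sigma^2$ except with probability $1/B\le\delta$. Let $\Omega$ be the event that this inequality, (6) and $R<\eta\hat\sigma$ all hold. It suffices to bound the probability within $\Omega$, and we may assume $\Omega$ is nonempty.

On $\Omega$, (5) and (6) give

$$|S^2-\hat\sigma^2|\le R^2+2\sqrt3\,R\hat\sigma\le5\eta\hat\sigma^2,\qquad|\sigma-\hat\sigma|\le K\eta\hat\sigma.$$

They also give $\sigma>0$ and $\|\psi\|_\infty/n\le2K\eta\sigma$. These last two inequalities involve only nonrandom quantities. By the Berry–Esseen theorem, $Z=(n\sigma)^{-1}\sum_i\psi(X_i)$ is thus within $CK\eta$ of $N$ in Kolmogorov distance.

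On $\Omega$ we have $|(\hat\phi-\theta)/S-Z|\le\lambda(1+|Z|)$, where $\lambda=CK\eta\le1/2$. The set $\{z:\mathrm{dist}(z,J)\le\lambda(1+|z|)\}$ is an interval of Gaussian measure at most $\mathbb P(N\in J)+C\lambda$. This proves the first claim. The second follows by applying it to two half-lines. ∎

### B.5 Identification of the Center

*Proof of Theorem 3.4.* For fixed $\delta$ and $B=\lceil C\delta^{-81}\rceil$, we have $KR=o_p(n^{-1/2})$. This remains true if $\delta=\delta_n\to0$ slowly enough. Theorem 3.1 then gives $(\theta_n,\psi_n)$ for which every term of (6) is $o_p(n^{-1/2})$. In particular $\|\psi_n\|_\infty=o(\sqrt n)$.

If $1/(\sqrt n\hat\sigma)=O_p(1)$, then $\sqrt n\sigma$ stays away from zero and $\hat\sigma/\sigma\to1$ in probability. The Berry–Esseen theorem completes part 1.

For part 2 we use the following fact. Let $Y_{n1},\dots,Y_{nn}$ be i.i.d., centered, and bounded by a nonrandom $o(t_n)$. If $b_n$ is nonrandom and $b_n+\sum_iY_{ni}=o_p(t_n)$, then $b_n=o(t_n)$. Indeed, suppose the standard deviation of the sum exceeded a fixed multiple of $t_n$ along a subsequence. By the Berry–Esseen theorem, every interval of length $o(t_n)$ would then have vanishing probability, a contradiction. So the sum is $o_p(t_n)$, and the fact follows.

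For half-sampling, $\mathbb E_*((W-\mathbf 1)\cdot v)^2\le2\|v\|^2$. Taking $v=a-\psi_n(X)/n$ and using (2) and part 1, we obtain

$$\phi^*=\theta_n+\frac1nW\cdot\psi_n(X)+o_p(n^{-1/2}).$$

A half-sample of $2n$ observations is an i.i.d. sample of size $n$. The estimator at sample size $n$ therefore has a second expansion,

$$\hat\phi=\theta_{2n}+\frac1n\sum_{i=1}^n\psi_{2n}(X_i)+o_p(n^{-1/2}).$$

Subtract the two expansions and apply the fact with $t_n=n^{-1/2}$. This gives $\theta_n-\theta_{2n}=o(n^{-1/2})$. Consistency and the fact with $t_n=1$ give $\theta_n\to\phi(F)$. Hence

$$|\theta_n-\phi(F)|\le\sum_{j\ge0}|\theta_{2^jn}-\theta_{2^{j+1}n}|\le o(n^{-1/2})\sum_{j\ge0}2^{-j/2}=o(n^{-1/2}).\qquad∎$$
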